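\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A Lottery of Bounded Size Makes Fair Message-Passing Policies Near-Optimal on Every Network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Message-passing policies give equal treatment to nodes that they cannot tell apart. This fairness property can cost a constant fraction of the optimal return, even if the node actions are sampled independently. The usual remedy is to add random features that identify all $n$ nodes, which takes order $\log n$ bits per node.

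We prove that the number of bits need not depend on the network. Let each node draw $b$ random bits once, and apply a deterministic message-passing policy afterwards. For pairwise rewards, the worst-case loss against the unrestricted optimum, over all weighted directed networks of all sizes, is a $\Theta(2^{-b})$ fraction of the total edge weight. For discounted control of Lipschitz dynamics under common shocks, $\Theta(\log(1/\delta))$ bits are necessary and sufficient for a loss of $\delta$ per node. The proofs rest on a structure theorem for color refinement on an arbitrary graph with random node labels.

We apply the result to preemptive capital injections in financial networks with bankruptcy costs and fire sales. Although default cascades are discontinuous, the price of fairness again decays exponentially in $b$, uniformly in the size and topology of the network.
\end{abstract}

\section{Introduction}
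A planner who intervenes in a network is often required to treat like nodes alike. Detering, Grell and Meyer-Brandis \cite{DGM} build this requirement into the policy. They use a message-passing neural network (MPNN) with a global head, which chooses a budget, and a shared local head, which allocates it. Their Symmetric Stars network shows what fairness can cost. A collapse is avoided only if one of two identical banks receives the whole budget, and the best fair action has return $-12.47$ against an optimum of $-1.53$. They also observe that action sampling breaks the tie during training whereas deterministic evaluation does not, and they leave this mismatch for future work.

The traditional fair way to break a tie is a lottery. In a message-passing policy, a lottery ticket is a random node feature. If all tickets differ, the policy can reconstruct the network and fairness is no restriction. However, the tickets must then grow with the network, while the randomness available in \cite{DGM} is one draw per node and period from a fixed finite set. We therefore ask whether a lottery of fixed size suffices on all networks.

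There are two obstacles. First, with a fixed number of ticket values, almost every node may remain indistinguishable from many others, as the leaves of a large star do. Such groups can be nested to any depth. Second, indistinguishable nodes need not be related by a symmetry \cite{Angluin}: a periodically labeled hexagon looks like two triangles. The policy can therefore neither address the nodes individually nor determine which network it is acting on. We show that it can nevertheless act almost optimally.

The expressive power of MPNNs is that of color refinement \cite{Xu,Morris}. With random features they become universal \cite{Abboud,GMW}, a fact that has been used in multi-agent reinforcement learning \cite{MBP}. The standard route to these results is to make all nodes distinguishable. Sato et al.\ \cite{Sato} use features of bounded range to simulate local approximation algorithms on graphs of bounded degree. Closest to our question, Nerem et al.\ \cite{Nerem} show that random colors can replace continuous features in MPNNs whose Lipschitz constant does not depend on the graph size. They also show that, with a fixed number of colors, some pairs of graphs can be distinguished only with exponentially many trials. Exact universality from one bounded lottery is thus impossible. In control theory, independently randomized symmetric policies are asymptotically optimal for exchangeable mean-field teams \cite{SSY}. To our knowledge, no earlier result compares a single bounded lottery with the unrestricted optimum on arbitrary networks.

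Our proof is related to the smoothed analysis of Anastos, Kwan and Moore \cite{AKM}, who show that color refinement separates all nodes after a random perturbation of $O(n\log n)$ edges. Like them, we apply Littlewood--Offord estimates to differences of walks, and we use a graph of deviations from majority behavior, which they call the disparity graph (see also the flipped graphs of \cite{GN}). In our setting the edges are fixed and large classes survive, so the task is to describe these classes.

The paper makes three contributions.
\begin{itemize}
\item We prove that the symmetry left by a $b$-bit lottery follows a hierarchy that depends only on the network, except with probability $O(2^{-b})$ per node. From this we construct random class representatives that almost commute with message passing.
\item We determine the worst-case price of fairness for pairwise rewards up to an absolute constant, and we bound it for discounted control under common shocks. The bounds do not depend on the number of nodes, the degrees or the number of actions.
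\item We prove a corresponding bound for dynamic bailouts with default cascades.
\end{itemize}

Section~\ref{sec:mdp} describes the control problem and Section~\ref{sec:policy} the policies. Section~\ref{sec:main} states the main results, and Section~\ref{sec:risk} treats systemic risk. All theorems are proved in the appendix.

\section{Markov Decision Process on Networks with Common Shocks}\label{sec:mdp}
A \emph{network} $s=(X,E)$ on $V=\{1,\dots,n\}$ consists of node features $X_i\in\R^m$ and weights $E_{ij}\ge0$ with $E_{ii}=0$. As in \cite{DGM}, an action $a=(a_{\mathrm{glob}},a_1,\dots,a_n)$ has a global component and one local component per node, each from a finite set.

The features evolve in $[0,1]^m$, starting from $X_i(0)=X_i$. At time $t$, node $j$ sends the message $\psi_j=\psi(X_j(t),a_j)\in[0,1]^m$, and node $i$ receives
\[
M_i=\Bigl(\sum_jE_{ji}\psi_j,\ \sum_jE_{ij}\psi_j,\ \frac1n\sum_j\psi_j\Bigr).
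\]
With i.i.d.\ common shocks $\xi_1,\xi_2,\dots$, the transition and the reward are
\begin{align*}
X_i(t+1)&=F(X_i(t),M_i,a_i,a_{\mathrm{glob}},\xi_{t+1}),\\
R_t&=\frac1n\sum_i r(X_i(t),M_i,a_i,a_{\mathrm{glob}},\xi_{t+1}).
\end{align*}
Time-varying weights are covered if they equal $E_{ij}$ times a function of the current features of $i$ times a function of those of $j$.

\begin{assumption}[Lipschitz dynamics]\label{ass}
The row and column sums of $E$ are at most one. The functions $\psi,F,r$ are Borel, and $r$ takes values in $[0,1]$. In the $\ell^1$-norm, $\psi$ is $1$-Lipschitz in the features, and $F$ and $r$ are $\Lambda$-Lipschitz in their first two arguments jointly, where $\Lambda\ge1$.
\end{assumption}

For $\gamma\in(0,1)$, the return of a policy $\pi$ is $J_s(\pi)=\E\sum_{t\ge0}\gamma^tR_t$. We write $J_s^*$ for the supremum over all randomized, history-dependent policies, with no symmetry constraint. A \emph{strategy} specifies the action at each time $t$ as a Borel function of $\xi_1,\dots,\xi_t$. Conditioning on the randomization shows that $J_s^*$ is also the supremum over strategies.

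\section{Global-Local Policies with a Lottery}\label{sec:policy}
Before the first decision, every node $u$ draws a \emph{ticket} $y_u$ uniformly from $\{0,1\}^b$. The tickets are independent of each other and of the shocks, and they do not enter the dynamics. We collect the data of an ordered pair of nodes in
\[
c(u,v)=(\1_{\{u=v\}},X_u,X_v,E_{uv},E_{vu}).
\]
The values $c(u,v)$ and $c(v,u)$ determine each other. \emph{Color refinement} is the recursion
\[
\chi^0_u=(X_u,y_u),\qquad
\chi^{t+1}_u=\Bigl(\chi^t_u,\ \{\!\{(c(u,v),\chi^t_v):v\in V\}\!\}\Bigr),
\]
where double braces denote multisets. We call $\chi_u=\chi_u^{n+1}$ the \emph{color} of $u$. We write $u\sim v$ if $\chi_u=\chi_v$, and $[u]$ for the \emph{class} of $u$.

The induced partition is stable after $n-1$ rounds. Hence $u\sim v$ implies
\begin{equation}\label{eq:equitable}
\#\{w\in D:c(u,w)=\omega\}=\#\{w\in D:c(v,w)=\omega\}
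\end{equation}
for every class $D$ and every value $\omega$. The colors, the class sizes and the counts in \eqref{eq:equitable} form the \emph{quotient} of $(s,y)$. Because of the two additional rounds, the color of any single node determines the quotient.

\begin{definition}[$b$-bit policy]
A $b$-bit policy chooses $a_i(t)$ as a function of $\chi_i$ and the shocks up to time $t$. It chooses $a_{\mathrm{glob}}(t)$ as a function of the quotient and these shocks. The functions are deterministic and Borel in the shocks, and they are the same for all nodes and all networks.
\end{definition}

Such a policy is permutation equivariant, and nodes of equal color always receive equal actions. Its return includes the expectation over the tickets.

\begin{remark}[Relation to MPNNs]
The colors describe the information available to an MPNN with $n+1$ layers, edge-dependent messages and a global readout. On a finite set of inputs, every function of the colors is realized by a sufficiently large network of this kind, by the constructions in \cite{Xu,Morris,Barcelo}. The layers in \cite{DGM} are more restrictive: their messages are linear in the edge weights, and the readout is passed only to the global head.
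\end{remark}

\section{Symmetry and Optimality Analysis}\label{sec:main}
\subsection{Network Independent Structure Bounds}\label{subsec:structure}
The set of nodes that distinguish $u$ from $v$ is
\[
\Delta(u,v)=\{w:c(u,w)\ne c(v,w)\}.
\]
A \emph{hierarchy} is a sequence $\U_0,\dots,\U_J$ of partitions of $V$, each refining the previous one, which starts with $\{V\}$ and ends with the singletons. We write $U_j(u)$ for the part of $\U_j$ that contains $u$.

\begin{definition}[Good node]\label{def:good}
Given a hierarchy and the tickets, a node $u$ is good if, for every $j\ge1$ and every $v\in[u]\cap U_{j-1}(u)$,
\begin{enumerate}
\item[(a)] $\Delta(u,v)\subset U_j(u)\cup U_j(v)$, and
\item[(b)] $|D\cap U_j(u)|/|U_j(u)|=|D\cap U_j(v)|/|U_j(v)|$ for every class $D$.
\end{enumerate}
\end{definition}

Thus, when the hierarchy separates a good node from an equivalent node, their two parts have the same composition, and no node outside these parts distinguishes the two.

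\begin{theorem}[Structure of the remaining symmetry]\label{thm:structure}
Let $b\ge224$. Every network has a hierarchy, not depending on the tickets, for which each node is good with probability at least $1-2^{33-b}$.
\end{theorem}

We use this structure to make an arbitrary strategy fair. Each class selects a representative, and all its members copy the action of that representative. The selections must be coordinated, since independently chosen representatives of adjacent nodes are usually not adjacent.

A \emph{representative map} is a random map $\sigma:V\to V$ that is constant on classes and for which, given the tickets, each $\sigma(u)$ is uniform on $[u]$. Let $\PP_u$ be the probability measure with density $|[u]|\,\1_{\{\sigma(u)=u\}}$. Under $\PP_u$ the tickets keep their law, and $u$ is conditioned to represent its class. For arbitrary random variables $G_u$,
\begin{equation}\label{eq:palm}
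\E\sum_{i\in V}G_{\sigma(i)}=\sum_{u\in V}\E_u G_u .
\end{equation}
From now on $\eps_b=\min\{1,C2^{-b}\}$, where $C$ is an absolute constant. The proof allows $C=2^{224}$.

\begin{theorem}[Representatives almost commute with message passing]\label{thm:rep}
For every network and every $b$, there is a representative map with the following property. Let $u\in V$ and $x:V\to[0,1]$ be fixed, and let $w_v\ge0$ be a function of $c(u,v)$. Set
\[
Z=\sum_v w_v\bigl(x(\sigma(v))-x(v)\bigr),\qquad \bar w=\sum_vw_v .
\]
Then $|\E_uZ|\le\eps_b\bar w$ and $\E_uZ^2\le\eps_b\bar w^2$.
\end{theorem}

The map $\sigma$ is used only in the analysis. The policies below do not have access to it.

\subsection{Near-Optimality of Message-Passing Policies}\label{subsec:control}
We first consider a single decision with pairwise rewards. This includes the maximum cut problem and other constraint satisfaction problems on the edges.

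\begin{theorem}[Pairwise rewards]\label{thm:pair}
Let $R(a)=\sum_{i,j}E_{ij}f(X_i,a_i,X_j,a_j)$, where $f$ takes values in $[0,1]$. There is a $b$-bit policy whose action $a$ satisfies, on every network,
\[
\E R(a)\ \ge\ \max_{a'}R(a')-\eps_b\sum_{i,j}E_{ij}.
\]
\end{theorem}

In the dynamic problem, the one lottery drawn at time zero serves for all time.

\begin{theorem}[Discounted control]\label{thm:dynamic}
Let $\theta\in(0,1]$ satisfy $\gamma(4\Lambda)^\theta<1$. There is a $b$-bit policy $\pi$ such that, on every network $s$ for which Assumption~\ref{ass} holds,
\[
J_s^*-J_s(\pi)\ \le\ \frac{(8\Lambda m\sqrt{\eps_b})^{\theta}}{1-\gamma(4\Lambda)^\theta}.
\]
The policy can be chosen stationary, as a function of the colors and the current features of the classes.
\end{theorem}

The benchmark $J_s^*$ includes all stochastic policies. At the level of attainable returns, the lottery therefore also closes the gap between stochastic and deterministic action selection. The following example shows that Theorem~\ref{thm:pair} is sharp up to the constant $C$.

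\begin{example}[Lower bounds]\label{ex:lower}
Take a perfect matching with unit weights in both directions, equal features, local actions in $\{0,1\}$ and $f=\1_{\{a_i\ne a_j\}}$. The optimum is $\sum_{i,j}E_{ij}$. With probability $2^{-b}$, the ends of a given edge draw the same ticket. They are then exchanged by an automorphism and have the same color. Hence every $b$-bit policy loses at least $2^{-b}\sum_{i,j}E_{ij}$.

If the actions are instead sampled independently from color-dependent distributions, two such nodes agree with probability at least $1/2$, so at least half of this loss remains. Moreover, a $b$-bit policy is exactly optimal with probability at most $(1-2^{-b})^{n/2}$. Exact optimality with probability $1/2$ therefore requires $b\ge\log_2n-1$.

With $\psi_j=a_j$ and $r=|a_i-\sum_jE_{ij}a_j|$, the same network gives a loss of at least $2^{-b}/(1-\gamma)$ in Theorem~\ref{thm:dynamic}. For fixed $\gamma,\Lambda,m$, a worst-case loss of $\delta$ thus takes $\Theta(\log(1/\delta))$ bits as $\delta\to0$.
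\end{example}

\section{Application to Systemic Risk}\label{sec:risk}
Default cascades violate Assumption~\ref{ass}, because an arbitrarily small shortfall can bring down the whole system. We replace continuity by monotonicity and cover the errors of Theorem~\ref{thm:rep} with a small capital buffer.

\subsection{Financial Network Model}
Bank $i$ holds cash $e_i\ge0$ and $h_i\ge0$ units of a risky asset. It owes $L_{ij}\ge0$ to bank $j$ and $o_i\ge0$ to outside creditors. The network has features $X_i=(e_i,h_i,o_i)$ and weights $E=L$, with no bound on sizes or degrees. Let $\bar p_i=o_i+\sum_jL_{ij}$. With recovery rate $\alpha\in[0,1]$, a bank with assets $A\ge0$ can pay the fraction
\[
\Phi_i(A)=\begin{cases}1,&A\ge\bar p_i,\\ \alpha A/\bar p_i,&A<\bar p_i\end{cases}
\]
of its debt. The common shocks are the prices $S_1,S_2,\ldots\in[0,\bar S]$, which may follow any stochastic process. Sales by defaulted banks reduce the price by a factor $\phi$, where $\phi:[0,\infty)\to[0,1]$ is nonincreasing and $\Lambda_\phi$-Lipschitz.

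Let $z_i(t)$ be the fraction of face value at which claims on bank $i$ are valued, with $z_i(0)=1$. At time $t$, before seeing $S_{t+1}$, the regulator injects $I(t)\in\R^n_{\ge0}$. Then $z(t+1)$ is the greatest solution $z\in[0,1]^n$ of
\begin{equation}\label{eq:clearing}
z_i=\min\Bigl\{z_i(t),\ \Phi_i\Bigl(e_i+\sum_{\tau\le t}I_i(\tau)
+h_iS_{t+1}\,\phi\Bigl(\sum_jh_j\1_{\{z_j<1\}}\Bigr)+\sum_jL_{ji}z_j\Bigr)\Bigr\}.
\end{equation}
The right-hand side is nondecreasing in $z$ and continuous along decreasing sequences. Iterating it from $(1,\dots,1)$ therefore yields the greatest solution, and this solution dominates every vector that is at most its own image.

A single period is an Eisenberg--Noe clearing \cite{EN} with bankruptcy costs and fire sales, in the manner of \cite{RV,WW}. The minimum makes write-downs permanent. Let $\ell_i(z)=\bar p_i(1-z)+\lambda\1_{\{z<1\}}$, where $\lambda\ge0$ is a default penalty, and let $\kappa>0$ be the cost of capital. The regulator minimizes
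\[
\mathcal C=\E\sum_{t\ge0}\gamma^t\sum_i\bigl(\kappa I_i(t)+\ell_i(z_i(t+1))-\ell_i(z_i(t))\bigr).
\]
We write $\mathcal C^*$ for the infimum over all strategies. The local action of a $b$-bit policy is now the injection $I_i(t)$.

\subsection{Results}\label{subsec:risk}
\begin{theorem}[Price of fairness for bailouts]\label{thm:bailout}
For every $\eta>0$ there is a $b$-bit policy $\pi$ such that, on every financial network,
\[
\mathcal C(\pi)\ \le\ \mathcal C^*+\eta+\frac{3\kappa\,\eps_b^{1/3}}{1-\gamma}
\Bigl(\sum_{i,j}L_{ij}+\bar S\Lambda_\phi\Bigl(\sum_ih_i\Bigr)^2\Bigr).
\]
\end{theorem}

The first term in the bracket is the total interbank debt. If the price impact depends on the fraction of the asset that is sold, then $\Lambda_\phi$ is of order $1/\sum_ih_i$, and the second term is of the order of the total risky holdings.

\begin{example}[Lower bound for bailouts]
This is a variant of the Symmetric Stars network of \cite{DGM}. Let $\alpha=\lambda=0$, $h=0$ and $\kappa=4/3$. Banks 1 and 2 each hold cash $1$ and owe $10$ to bank 3, which holds cash $90$ and has outside debt $100$. Rescuing bank 1 alone also saves bank 3 and costs $12+10=22$. Under equal treatment, either both banks are rescued, at a cost of at least $24$, or both fail, at a cost of at least $20+40/3$. On disjoint copies of this network, every $b$-bit policy thus loses at least $2^{-b}\sum_{i,j}L_{ij}/10$. The price of fairness cannot decay faster than exponentially in $b$.
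\end{example}

\subsection{Scope of the Results}
The theorems concern what fair policies can attain. The constant $C$ is far too large to guide the choice of a ticket length; its role is to show that the network plays no part in the bound. The policies use depth $n+1$ and a global readout. We make no claim about shallow policies, training or efficient computation, and Theorem~\ref{thm:pair} includes problems that are NP-hard to approximate.

As in the application in \cite{DGM}, all shocks are common. Our financial model differs from theirs in three main ways: injections are arbitrary nonnegative amounts without a cap, defaulted banks may be supported, and claims on defaulted banks are written down rather than settled. Node-specific shocks and the best exponents in Theorems~\ref{thm:dynamic} and~\ref{thm:bailout} remain open.

\begin{thebibliography}{99}\small
\bibitem{Abboud} R. Abboud, \.I. \.I. Ceylan, M. Grohe and T. Lukasiewicz. The surprising power of graph neural networks with random node initialization. \emph{IJCAI}, 2021.
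\bibitem{AKM} M. Anastos, M. Kwan and B. Moore. Smoothed analysis for graph isomorphism. arXiv:2410.06095, 2024.
\bibitem{Angluin} D. Angluin. Local and global properties in networks of processors. \emph{STOC}, 1980.
\bibitem{Barcelo} P. Barcel\'o, E. Kostylev, M. Monet, J. P\'erez, J. Reutter and J. P. Silva. The logical expressiveness of graph neural networks. \emph{ICLR}, 2020.
\bibitem{Blackwell} D. Blackwell. Discounted dynamic programming. \emph{Ann. Math. Statist.} 36, 1965.
\bibitem{DGM} N. Detering, F. Grell and T. Meyer-Brandis. Reinforcement learning for global-local control of dynamic networks with applications to systemic risk. arXiv:2610.29906, 2026.
\bibitem{EN} L. Eisenberg and T. Noe. Systemic risk in financial systems. \emph{Management Sci.} 47, 2001.
\bibitem{Erdos} P. Erd\H{o}s. On a lemma of Littlewood and Offord. \emph{Bull. Amer. Math. Soc.} 51, 1945.
\bibitem{GMW} L. Gonon, T. Meyer-Brandis and N. Weber. Universality and approximation rates of graph neural networks with random features. arXiv:2607.26699, 2026.
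\bibitem{GN} M. Grohe and D. Neuen. Canonisation and definability for graphs of bounded rank width. \emph{LICS}, 2019.
\bibitem{KT} J. Kleinberg and \'E. Tardos. Approximation algorithms for classification problems with pairwise relationships. \emph{J. ACM} 49, 2002.
\bibitem{Morris} C. Morris, M. Ritzert, M. Fey, W. Hamilton, J. Lenssen, G. Rattan and M. Grohe. Weisfeiler and Leman go neural: higher-order graph neural networks. \emph{AAAI}, 2019.
\bibitem{MBP} M. Morris, T. Barrett and A. Pretorius. Universally expressive communication in multi-agent reinforcement learning. arXiv:2206.06758, 2022.
\bibitem{Nerem} R. Nerem, M. Black, A. Vasileiou, C. Morris and Y. Wang. The expressive power of random-feature MPNNs across graph sizes. arXiv:2610.12809, 2026.
\bibitem{RV} L. C. G. Rogers and L. Veraart. Failure and rescue in an interbank network. \emph{Management Sci.} 59, 2013.
\bibitem{SSY} S. Sanjari, N. Saldi and S. Y\"uksel. Optimality of independently randomized symmetric policies for exchangeable stochastic teams with infinitely many decision makers. \emph{Math. Oper. Res.} 48, 2023.
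\bibitem{Sato} R. Sato, M. Yamada and H. Kashima. Random features strengthen graph neural networks. \emph{SDM}, 2021.
\bibitem{WW} S. Weber and K. Weske. The joint impact of bankruptcy costs, fire sales and cross-holdings on systemic risk in financial networks. \emph{Probab. Uncertain. Quant. Risk} 2, 2017.
\bibitem{Xu} K. Xu, W. Hu, J. Leskovec and S. Jegelka. How powerful are graph neural networks? \emph{ICLR}, 2019.
\end{thebibliography}

\section{Appendix}
An object is called \emph{fixed} if it does not depend on the tickets. To prove Theorem~\ref{thm:structure}, we maintain for each node a fixed list that very likely contains all equivalent nodes in its part. Each level of the hierarchy reduces the bound on the list length to its square root. Since all lists and partitions are fixed, the same tickets can be used at every level. This is why $b$ does not grow with the number of levels.

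\subsection{Proofs for Subsection~\ref{subsec:structure}}
\subsubsection{Preliminaries}
Let $\rho(u,v)=|\Delta(u,v)|$. This is the Hamming distance between two rows of $c$, and also between the corresponding columns.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(i)] If $u\sim v$, there is a permutation $\varphi=\varphi_{uv}$ of $V$ that is the identity outside $\Delta(u,v)$ and satisfies $\varphi(w)\sim w$ and $c(v,\varphi(w))=c(u,w)$ for all $w$.
\item[(ii)] A fixed vector $g\in\R^V$ with more than $k$ nonzero entries sums to zero on every class with probability at most $k^{-b/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Nodes outside $\Delta(u,v)$ contribute equally to both sides of \eqref{eq:equitable}. The equation therefore also holds with $D\cap\Delta(u,v)$ in place of $D$, which gives (i).

For (ii), we use the Erd\H{o}s--Littlewood--Offord inequality \cite{Erdos}: a linear combination of $l$ independent fair bits with nonzero real coefficients takes any given value with probability at most $\binom{l}{\lfloor l/2\rfloor}2^{-l}\le l^{-1/2}$. Each of the $b$ ticket coordinates is constant on classes. The event in (ii) thus forces $g$ to be orthogonal to $b$ independent vectors of fair bits.
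\end{proof}

\subsubsection{The network at one scale}
Fix an integer $k\ge16$. Call $u$ and $v$ \emph{close} if $\rho(u,v)\le k$ and the functions $\rho(u,\cdot)$ and $\rho(v,\cdot)$ differ at no more than $k$ nodes. The connected components of this relation are called \emph{clusters}, and $Q(u)$ denotes the cluster of $u$.

\begin{lemma}\label{lem:close}
If $u$ and $v$ are not close, then $\PP(u\sim v)\le k^{-b/2}$. If they lie in the same cluster, then $\rho(u,v)\le k^2$.
\end{lemma}

\begin{proof}
Encode the values of $c$ by distinct real numbers, and suppose $u\sim v$. By \eqref{eq:equitable}, $c(u,\cdot)-c(v,\cdot)$ sums to zero on every class. The same holds for $\rho(u,\cdot)-\rho(v,\cdot)$. Indeed, for a class $D$,
\[
\sum_{w\in D}\rho(u,w)=\sum_{z\in V}\#\{w\in D:c(w,z)\ne c(u,z)\}.
\]
By \eqref{eq:equitable}, the summand depends only on $[z]$ and $c(u,z)$, so the sum is the same for $v$. The first claim now follows from Lemma~\ref{lem:basic}(ii).

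For the second claim, take a path $u=u_0,\dots,u_l=v$ of distinct nodes in which consecutive nodes are close. Each of the $l$ steps changes $\rho(\cdot,w)$ for at most $k$ nodes $w$. Hence some node $w$ on the path is affected by at most $k$ steps. Each step changes $\rho(\cdot,w)$ by at most $k$, and $\rho(w,w)=0$. Therefore $\rho(u,v)\le\rho(u,w)+\rho(v,w)\le k^2$.
\end{proof}

Two nodes have the same \emph{type} if they lie in the same cluster and satisfy \eqref{eq:equitable} for every cluster $D$ and every $\omega$. A type, and each of its nodes, is \emph{large} if the type has more than $4k^2$ nodes, and \emph{small} otherwise. Unlike classes, clusters and types are fixed.

\begin{lemma}\label{lem:majority}
For every large type $K$ and every cluster $Q$ there is a value $\beta(K,Q)$ such that the sets
\[
N(u)=\{w:c(u,w)\ne\beta(K,Q(w))\},\qquad u\in K,
\]
have the following properties.
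\begin{enumerate}
\item[(i)] Each node lies in $N(u)$ for at most $2k^2$ nodes $u\in K$.
\item[(ii)] For $u,v\in K$ we have $u\in N(u)$, $|N(u)|=|N(v)|\le2k^2$ and $\Delta(u,v)\subset N(u)\cup N(v)$.
\item[(iii)] For large nodes $u$ and $w$, we have $w\in N(u)$ if and only if $u\in N(w)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The fraction $q_\omega$ of nodes $w\in Q$ with $c(u,w)=\omega$ is the same for all $u\in K$. Let $\beta$ maximize it. For independent uniform $w,w'\in Q$, Lemma~\ref{lem:close} gives
\[
|K|(1-q_\beta)\le|K|\Bigl(1-\sum_\omega q_\omega^2\Bigr)
=\E\,\#\{u\in K:c(u,w)\ne c(u,w')\}\le k^2 .
\]
Thus some node of $Q$ lies in $N(u)$ for at most $k^2$ nodes $u\in K$. Every other node of $Q$ is within distance $k^2$ of it. This proves (i).

By (i), for each $w$, more than half of the nodes $v\in K$ have $c(v,w)=\beta(K,Q(w))$. This value is therefore not a diagonal value of $c$, so $u\in N(u)$. Also, each $w\in N(u)$ lies in $\Delta(u,v)$ for more than half of the $v\in K$. Summing $\rho(u,v)\le k^2$ over $v\in K$ gives $|N(u)|\le2k^2$. The other claims in (ii) follow from the definitions.

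Finally, let $K'$ be the type of a large node $w$. Then $\beta(K,Q(w))$ and $\beta(K',Q(u))$ are the strict majority values of $c$ on $K\times K'$ and $K'\times K$. They correspond to each other under reversal of pairs, which proves (iii).
\end{proof}

Let $H$ be the graph on the large nodes that joins $u$ and $w$ if $w\in N(u)$. It is undirected and has a loop at every node. We also write $H$ for its adjacency matrix. A component of $H$ is \emph{free} if, for all its nodes $u$, the set $N(u)$ contains only large nodes. Let $\mathcal W$ be the partition of $V$ into the free components and one further part that contains all remaining nodes. We write $W(u)$ for the part of $u$. Then
\begin{equation}\label{eq:W}
\Delta(u,v)\subset W(u)\cup W(v)\qquad\text{if $u$ and $v$ have the same type.}
\end{equation}
For a large type, this follows from $N(u)\subset W(u)$ and Lemma~\ref{lem:majority}(ii). For a small type, let $w$ lie in a free component. Then $u,v\notin N(w)$ and $Q(u)=Q(v)$, so $c(w,u)=c(w,v)$ and $w\notin\Delta(u,v)$.

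For large nodes $u,v$, with unit vectors $\delta_u,\delta_v$, put
\[
g_t=H^t(\delta_u-\delta_v),\qquad \Omega(u,v)=\bigcup_{t\ge0}\operatorname{supp}g_t .
\]

\begin{lemma}\label{lem:count}
The component of a large node $u$ contains at most $8k^7$ nodes $v\ne u$ with $|\Omega(u,v)|\le k$.
\end{lemma}

\begin{proof}
Let $d$ be the graph distance in $H$. If $d(u,w)\ne d(v,w)$, then $w\in\Omega(u,v)$. Take $v$ as in the statement and let $l=d(u,v)$. The ball of radius $\lceil l/2\rceil-1$ around $u$ lies in $\Omega(u,v)$. It therefore has at most $k$ nodes, and in particular $l\le2k$.

Assign to $v$ a node $z$ at distance $\lfloor l/2\rfloor+1$ from $u$ on a shortest path to $v$. This node is within two steps of the ball, so for given $l$ there are at most $k(2k^2)^2$ possibilities for $z$. If $v'$ is assigned the same pair $(l,z)$, then
\[
d(v,v')\le2\lceil l/2\rceil-2<l=d(u,v'),
\]
so $v'\in\Omega(u,v)$. Each pair $(l,z)$ thus belongs to at most $k$ nodes. The total is at most $2k\cdot4k^5\cdot k$.
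\end{proof}

\subsubsection{Induction over scales}
Let $\U$ be a fixed partition with parts $U(u)$. A \emph{list system of length $l$} for $\U$ consists of fixed sets $T(u)\subset U(u)$ such that $|T(u)|\le l$ and $\Delta(u,v)\subset U(u)$ for all $v\in T(u)$. We call the nodes of $[u]\cap U(u)$ the \emph{partners} of $u$.

\begin{lemma}[Inductive step]\label{lem:step}
Let $b\ge224$ and $k\ge16$. Suppose that $\U$ has a list system $T$ of length $k^{16}$ with
\[
\PP\bigl([u]\cap U(u)\not\subset T(u)\bigr)\le k^{-b/2}\qquad\text{for all }u.
\]
Let $\U'$ be the common refinement of $\U$ and the partition $\mathcal W$ at scale $k$. Then $\U'$ has a list system $T'$ of length $k^8$ such that, for each $u$, the following holds with probability at least $1-k^{-b/4}$. We have $[u]\cap U'(u)\subset T'(u)$, and every partner $v$ of $u$ satisfies (a) and (b) of Definition~\ref{def:good} with $U'$ in place of $U_j$.
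\end{lemma}

\begin{proof}
Put $p=k^{-b/2}$. We define four events for each node and bound their failure probabilities by union bounds.

\smallskip\noindent\emph{Step 1: partners are close.}
Let $A_1(u)$ be the event that every partner of $u$ lies in $T(u)$ and is close to $u$. By Lemma~\ref{lem:close}, it fails with probability at most $p+k^{16}p\le k^{17}p$. On this event, $\Delta(u,v)\subset U(u)$ for every partner $v$. Hence $\varphi_{uv}$ moves only nodes of $U(u)$ and sends every node to one of its partners.

\smallskip\noindent\emph{Step 2: partners have the same type.}
Let $A_2(u)$ be the event that $A_1$ holds at $u$ and at all nodes of the sets $\Delta(u,v)$ with $v\in T(u)$ close to $u$. It fails with probability at most $(1+k^{17})k^{17}p\le k^{35}p$. On this event, $\varphi_{uv}$ preserves clusters for every partner $v$. Thus $v$ has the same type as $u$.

\smallskip\noindent\emph{Step 3: partners have matching neighborhoods.}
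For large $u$, let $A_3(u)$ be the event that $A_2$ holds at all nodes of $N(u)$, which include $u$. It fails with probability at most $k^{38}p$. On this event, let $v$ be a partner of $u$ and let $w\in N(u)$. Then $\varphi_{uv}(w)$ has the same type as $w$, and $c(v,\varphi_{uv}(w))=c(u,w)$. Hence $\varphi_{uv}(w)\in N(v)$. Since $|N(u)|=|N(v)|$,
\begin{equation}\label{eq:bijection}
\varphi_{uv}:N(u)\to N(v)\quad\text{is a bijection that preserves classes and types.}
\end{equation}

\smallskip\noindent\emph{Step 4: walks from partners differ at few nodes.}
Call a vector \emph{balanced} if it is supported on the large nodes of $U(u)$ and sums to zero on every class. A balanced vector $g$ is a linear combination of differences $\delta_w-\delta_{w'}$ of partners in its support. If $A_3$ holds on this support, then \eqref{eq:bijection} gives
\[
H(\delta_w-\delta_{w'})=\sum_{z\in N(w),\ z\text{ large}}\bigl(\delta_z-\delta_{\varphi_{ww'}(z)}\bigr).
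\]
The terms with $z\notin U(u)$ vanish, so $Hg$ is balanced.

Let $u$ and $v\in T(u)$ be large, and consider their vectors $g_t$. If $|\Omega(u,v)|\le k$, set $\Omega^*=\Omega(u,v)$. Otherwise, let $t^*$ be the first time at which the supports of $g_0,\dots,g_{t^*}$ cover more than $k$ nodes, and set $\Omega^*=\bigcup_{t<t^*}\operatorname{supp}g_t$. In both cases $\Omega^*$ is a fixed set of at most $k$ nodes. In the second case, fix also a linear combination $g^*$ of $g_0,\dots,g_{t^*}$ with more than $k$ nonzero entries. If $v$ is a partner of $u$ and $A_3$ holds on $\Omega^*$, then $g_0,\dots,g_{t^*}$ are balanced by induction, and so is $g^*$. By Lemma~\ref{lem:basic}(ii), this has probability at most $p$.

Let $A_4(u)$ be the event that $A_2(u)$ holds and that, if $u$ is large, every partner $v$ has $|\Omega(u,v)|\le k$ with $A_3$ holding on $\Omega(u,v)$. We have shown that it fails with probability at most
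\[
k^{35}p+k^{16}(k\cdot k^{38}p+p)\le k^{56}p\le k^{-b/4}.
\]

\smallskip\noindent\emph{Step 5: properties (a) and (b).}
Assume $A_4(u)$ and let $v$ be a partner of $u$. Property (a) follows from \eqref{eq:W} and $\Delta(u,v)\subset U(u)$. If $u$ is small, or if $u$ and $v$ lie in one component of $H$, then $U'(u)=U'(v)$ and (b) is trivial.

Otherwise, $u$ and $v$ lie in distinct components $\Gamma$ and $\Gamma'$, and $\Omega(u,v)=\Gamma\cup\Gamma'$. By Step 4, all $g_t$ are balanced. For large $t$, the vector $g_t$ is positive on $\Gamma$ and negative on $\Gamma'$, because $H$ has loops. Hence $\Gamma\cup\Gamma'\subset U(u)$, and the two components meet the same classes. Moreover, \eqref{eq:bijection} applies to any two equivalent nodes of $\Gamma\cup\Gamma'$. Thus $\Gamma$ is free if and only if $\Gamma'$ is. If neither is free, then again $U'(u)=U'(v)$.

If both are free, then $U'(u)=\Gamma$ and $U'(v)=\Gamma'$. For classes $D,D'$ that meet these components, all nodes of $D\cap(\Gamma\cup\Gamma')$ have the same number $n_{DD'}$ of $H$-neighbors in $D'$. Counting edges gives
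\[
|D\cap\Gamma|\,n_{DD'}=|D'\cap\Gamma|\,n_{D'D},
\]
and the same equations hold for $\Gamma'$. By connectedness, they determine the ratios of the class sizes. This proves (b).

\smallskip\noindent\emph{Step 6: the new lists.}
Let $T'(u)$ consist of all $v\in U'(u)$ that are partners of $u$ for at least one ticket assignment in $A_4(u)$. This set is fixed, and it contains $[u]\cap U'(u)$ on $A_4(u)$. By (a), its members satisfy $\Delta(u,v)\subset U'(u)$.

If $u$ is small, then $|T'(u)|\le4k^2$. Let $u$ be large, with component $\Gamma$. By Lemma~\ref{lem:count}, at most $1+8k^7$ members of $T'(u)$ lie in $\Gamma$. There are other members only if $\Gamma$ is not free. In that case, fix $w\in\Gamma$ and a small node $z\in N(w)$. By Step 5, the component of any other member has at most $k$ nodes. It also contains a node $w'$ of the same type as $w$ such that $N(w')$ meets the type of $z$. By Lemma~\ref{lem:majority}(i), there are at most $4k^2\cdot2k^2$ such nodes $w'$. Altogether,
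\[
|T'(u)|\le1+8k^7+8k^5\le k^8.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:structure}]
Choose scales $k_1,\dots,k_{J-1}$ with $k_{J-1}=16$, $k_j=k_{j+1}^2$ and $k_1^{16}\ge n$. Start with $\U_0=\{V\}$ and the lists $T(u)=V$. Obtain $\U_j$ from $\U_{j-1}$ by Lemma~\ref{lem:step} at scale $k_j$. The conclusion at one scale supplies the hypothesis at the next, because $k_j^8=k_{j+1}^{16}$ and $k_j^{-b/4}=k_{j+1}^{-b/2}$. For a given node $u$, the total failure probability is at most
\[
\sum_jk_j^{-b/4}\le\sum_{i\ge0}2^{-b2^i}\le2^{1-b}.
\]
The last list of $u$ has at most $16^8=2^{32}$ members. Except with probability $2^{32-b}$, no other member has the same ticket as $u$. If none of these failures occurs, then $[u]\cap U_{J-1}(u)=\{u\}$. Properties (a) and (b) then hold trivially for the partition $\U_J$ into singletons.
\end{proof}

\subsubsection{Construction of the representatives}
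\begin{proof}[Proof of Theorem~\ref{thm:rep}]
If $b<224$, then $\eps_b=1$ and any representative map will do. Otherwise, take the hierarchy of Theorem~\ref{thm:structure}.

\smallskip\noindent\emph{The map.}
We use shared random choices, in the spirit of correlated rounding \cite{KT}. A class $D$ that meets a part $U\in\U_{j-1}$ induces a distribution on the parts $U'\in\U_j$ inside $U$, namely
\[
\mu_D(U')=|D\cap U'|/|D\cap U|.
\]
Given the tickets, make one independent draw from $\mu$ for each triple $(j,U,\mu)$ that occurs. Each class descends from $V$ to a singleton by following the draws for its own distributions, and the node that it reaches is its representative. Thus classes in the same part share a draw exactly when they have the same distribution. The probabilities along a descent telescope, so the representative is uniform on the class. Under $\PP_u$, the draws that lead $[u]$ to $u$ are prescribed, and the others keep their independent laws.

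\smallskip\noindent\emph{Good pairs.}
For $v\ne v'$, let $j$ be the first level that separates them. Call the pair \emph{good} if both nodes are good and the empirical distributions of the tickets on $U_j(v)$ and $U_j(v')$ differ. These two sets are fixed and disjoint. Given all tickets except $y_v$, at most one value of $y_v$ makes the distributions equal. Hence the pair fails to be good with probability at most $p_0=2^{35-b}$. Tickets are constant on classes, so property (b) shows that a good pair satisfies
\begin{equation}\label{eq:disjoint}
[v']\cap U_j(v)=\emptyset .
\end{equation}

\smallskip\noindent\emph{Blocks.}
Condition on the tickets and work under $\PP_u$. Let $(u,v)$ be a good pair, separated at level $j$. At a level $i<j$, the classes $[u]$ and $[v]$ induce the same distribution in $U_{i-1}(u)$. Indeed, by (b), every subpart met by either class has the same composition as $U_i(u)=U_i(v)$. So both classes meet the same subparts, with probabilities proportional to their sizes.

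It follows that $[v]$ descends together with $[u]$ to $U_{j-1}(u)$. By \eqref{eq:disjoint}, it then uses a different draw and moves to a part that does not contain $u$. From level $j$ on, none of its draws is prescribed. Hence $\sigma(v)$ is uniform on
\[
B=[v]\cap U_{j-1}(u).
\]
We call $B$ a \emph{block} of level $j$. For $v'\in B$, property (a) at $v$ and \eqref{eq:disjoint} give $u\notin\Delta(v,v')$. Thus $c(u,\cdot)$, and with it the weight, is constant on $B$. A class contains at most one block, since a block is the support of the law of its representative.

\smallskip\noindent\emph{First moment.}
Write $Z=Z_0+Z_1$, where $Z_1$ is the sum over the nodes that lie in blocks. The node $u$ contributes zero, and every other node outside the blocks forms with $u$ a pair that is not good. Therefore
\[
\E_u|Z_0|\le p_0\bar w,\qquad \E_uZ_0^2\le p_0\bar w^2 .
\]
Let $w(B)$ be the total weight of a block and $\sigma_B$ its representative. Then
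\[
Z_1=\sum_Bw(B)\Bigl(x(\sigma_B)-\frac1{|B|}\sum_{v\in B}x(v)\Bigr),
\]
which has mean zero given the tickets. This proves the first bound.

\smallskip\noindent\emph{Second moment.}
We claim that, given the tickets, the covariance of $x(\sigma_B)$ and $x(\sigma_{B'})$ is at most the fraction of pairs $(v,v')\in B\times B'$ that are distinct and not good. Here $B=B'$ is allowed.

Blocks of different levels use disjoint sets of unprescribed draws, so their covariance is zero. For blocks of the same level $j$, compare the two actual descents from $U_{j-1}(u)$ with two independent descents. The latter end at a uniform pair $(v,v')\in B\times B'$. The transition laws differ only when both descents are in the same part and have the same distribution. The two processes can therefore be coupled to agree unless the independent descents separate at such a step. If this happens at level $i$, then $i$ is the first level that separates $v$ and $v'$, and $[v']$ meets $U_i(v)$. By \eqref{eq:disjoint}, the pair is not good. Since $x$ takes values in $[0,1]$, the claim follows.

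The weights are constant on blocks, so the claim gives
\[
\E_uZ_1^2\le\sum_{v\ne v'}w_vw_{v'}\,\PP\bigl((v,v')\text{ is not good}\bigr)\le p_0\bar w^2 .
\]
Hence $\E_uZ^2\le4p_0\bar w^2\le\eps_b\bar w^2$.
\end{proof}

\subsection{Proofs for Subsection~\ref{subsec:control}}
Given the tickets, call a strategy \emph{class-constant} if equivalent nodes always receive the same action. The next lemma explains why the policy does not need to identify the network.

\begin{lemma}[Reduction to the quotient]\label{lem:quotient}
Consider the problem of Theorem~\ref{thm:pair}, \ref{thm:dynamic} or~\ref{thm:bailout}, and let $\eta>0$. There is a $b$-bit policy that comes within $\eta$ of the optimal class-constant value for every network and every ticket assignment. In the first two problems one can take $\eta=0$, and in the second the policy can be chosen stationary.
\end{lemma}

\begin{proof}
By \eqref{eq:equitable}, a weighted aggregate of class-constant quantities is class-constant and can be computed from the quotient. Under a class-constant strategy, induction over time shows the same for all features and rewards. In the financial model, this applies to each iterate of \eqref{eq:clearing} and hence to the limit. The class-constant problem therefore depends only on the quotient.

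Choose an $\eta$-optimal strategy for each quotient. The color of a node determines both the quotient and the class of the node, so these choices define a $b$-bit policy. In the first problem there are finitely many strategies. The second is a discounted problem with a Borel state space, finitely many actions and bounded rewards, and such a problem has an optimal deterministic stationary policy \cite{Blackwell}.
\end{proof}

In the remaining proofs, $\sigma$ is the map of Theorem~\ref{thm:rep}, drawn independently of the shocks. From a reference strategy that does not depend on $(y,\sigma)$, we build a strategy that is class-constant for every realization of $(y,\sigma)$. By Lemma~\ref{lem:quotient}, it suffices to bound its average performance.

\begin{proof}[Proof of Theorem~\ref{thm:pair}]
Let $a^*$ be optimal and set $a_i=a^*_{\sigma(i)}$. Put $x_u(v)=f(X_u,a_u^*,X_v,a_v^*)$. Features are constant on classes, so \eqref{eq:equitable} gives
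\[
R(a)=\sum_iG_{\sigma(i)},\qquad G_u=\sum_vE_{uv}\,x_u(\sigma(v)).
\]
By Theorem~\ref{thm:rep}, $\E_uG_u\ge\sum_vE_{uv}(x_u(v)-\eps_b)$. Summing over $u$ and using \eqref{eq:palm} proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dynamic}]
Take any reference strategy and mark its trajectory with a star. Use its global actions and the local actions $a_i(t)=a^*_{\sigma(i)}(t)$. Let
\[
d_t=\frac1n\sum_i\E\,\bigl\|X_i(t)-X^*_{\sigma(i)}(t)\bigr\|_1,
\]
so that $d_0=0$. Let $(w_{ij})$ be one of the three weight matrices in $M_i$. By \eqref{eq:equitable}, the corresponding component of $M_i-M^*_{\sigma(i)}$ equals
\[
\sum_jw_{ij}\bigl(\psi_j-\psi^*_{\sigma(j)}\bigr)+Z_{\sigma(i)},
\qquad Z_u=\sum_jw_{uj}\bigl(\psi^*_{\sigma(j)}-\psi^*_j\bigr).
\]
Take norms and expectations, and average over $i$. The first term contributes at most $d_t$, since the column sums are at most one. Given the shocks, the messages $\psi^*_j$ are fixed. By \eqref{eq:palm} and Theorem~\ref{thm:rep}, applied to each coordinate, the second term contributes at most $m\sqrt{\eps_b}$.

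Also, by \eqref{eq:palm}, the average reference reward of the nodes $\sigma(i)$ has expectation $\E R^*_t$. Hence both $d_{t+1}$ and $\E R_t^*-\E R_t$ are at most $4\Lambda(d_t+m\sqrt{\eps_b})$. By induction, this is at most $2m\sqrt{\eps_b}(4\Lambda)^{t+1}$. The reward difference is also at most one, so
\[
\E R_t^*-\E R_t\le\bigl(2m\sqrt{\eps_b}\,(4\Lambda)^{t+1}\bigr)^\theta .
\]
Multiply by $\gamma^t$, sum over $t$, and take the supremum over reference strategies.
\end{proof}

\subsection{Proofs for Subsection~\ref{subsec:risk}}
The buffer is injected before the price is known, so we need a bound that is uniform over prices.

\begin{lemma}[Monotone families]\label{lem:monotone}
In the setting of Theorem~\ref{thm:rep}, let $x^S:V\to[0,1]$ be a fixed family that is nondecreasing in $S\in[0,\bar S]$. Then
\[
\E_u\sup_S\Bigl(\sum_vw_v\bigl(x^S(v)-x^S(\sigma(v))\bigr)\Bigr)^+\le3\eps_b^{1/3}\bar w .
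\]
\end{lemma}

\begin{proof}
We may assume $\bar w=1$. Let $q=\lceil\eps_b^{-1/3}\rceil$. Group the values of $S$ by the integer $l\in\{0,\dots,q\}$ for which $l/q\le\sum_vw_vx^S(v)<(l+1)/q$. Let $x_l$ be the pointwise infimum of $x^S$ over a nonempty group. The family is totally ordered, so $\sum_vw_vx_l(v)\ge l/q$. For $S$ in this group,
\[
\sum_vw_v\bigl(x^S(v)-x^S(\sigma(v))\bigr)\le\frac1q+\sum_vw_v\bigl(x_l(v)-x_l(\sigma(v))\bigr).
\]
There are at most $q+1$ sums on the right, each with second moment at most $\eps_b$. The expectation in the lemma is therefore at most $1/q+\sqrt{(q+1)\eps_b}\le3\eps_b^{1/3}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bailout}]
Take a reference strategy $I^*$ of finite cost, with trajectory $z^*$. Given the prices up to time $t$, let $z^S$ be the value of $z^*(t+1)$ if $S_{t+1}=S$. By the monotonicity and continuity properties of \eqref{eq:clearing}, $z^S$ is nondecreasing and right-continuous in $S$. Define
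\begin{align*}
Y_u(t)&=\sup_S\Bigl(\sum_jL_{ju}\bigl(z^S_j-z^S_{\sigma(j)}\bigr)\Bigr)^+,\\
Y_0(t)&=\sup_S\Bigl(\sum_jh_j\bigl(\1_{\{z^S_j=1\}}-\1_{\{z^S_{\sigma(j)}=1\}}\bigr)\Bigr)^+ .
\end{align*}
These quantities bound the missing interbank assets of bank $u$ and the additional sales that arise when every bank copies its representative. They are Borel functions of the prices up to time $t$, since right-continuity reduces each supremum to a countable one. We use the class-constant injections
\[
I_i(t)=I^*_{\sigma(i)}(t)+Y_{\sigma(i)}(t)+h_i\bar S\Lambda_\phi Y_0(t).
\]

We claim that $z_i(t)\ge z^*_{\sigma(i)}(t)$ for all $i$ and $t$. This holds at time zero. Assume it at time $t$, and insert the vector $\tilde z_j=z^*_{\sigma(j)}(t+1)$ into the right-hand side of \eqref{eq:clearing}. Compare bank $i$ with bank $\sigma(i)$ in the reference system. The two banks have the same $e$, $h$ and $\bar p$. By \eqref{eq:equitable}, $\sum_jL_{ji}\tilde z_j=\sum_jL_{j\sigma(i)}\tilde z_j$, so the interbank assets of $i$ are smaller by at most $Y_{\sigma(i)}(t)$. Its risky assets are smaller in value by at most $h_i\bar S\Lambda_\phi Y_0(t)$. Its cumulative injections are larger by at least the sum of these two amounts. Hence $\tilde z$ is at most its own image, and $z(t+1)\ge\tilde z$. This proves the claim.

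Since $\ell_i(1)=0$, the loss part of $\mathcal C$ equals
\[
(1-\gamma)\,\E\sum_{t\ge0}\gamma^t\sum_i\ell_i(z_i(t+1)).
\]
The functions $\ell_i=\ell_{\sigma(i)}$ are nonincreasing. By the claim and \eqref{eq:palm}, this part is at most its value in the reference system. Again by \eqref{eq:palm}, the copied injections have the same expected total as $I^*$.

It remains to bound the buffers. Condition on the prices up to time $t$. Lemma~\ref{lem:monotone} and \eqref{eq:palm} give
\[
\E\sum_iY_{\sigma(i)}(t)\le3\eps_b^{1/3}\sum_{i,j}L_{ij},
\qquad
\E Y_0(t)=\frac1n\sum_u\E_uY_0(t)\le3\eps_b^{1/3}\sum_jh_j .
\]
The second bound uses that $h_j$ is a function of $c(u,j)$. The discounted cost of all buffers is therefore at most the last term in the theorem, and Lemma~\ref{lem:quotient} completes the proof.
\end{proof}

\end{document}
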